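# Seasonality as a Substitute for Price Experiments: Near-Tight Regret Bounds for Strongly Concave Revenue under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper on sliding-window Gaussian-process pricing [1] states a dynamic regret rate of $T^{2/3}V^{1/3}$ under a variation budget $V$, and suggests that modeling seasonality can bring performance back toward the stationary rate $\sqrt T$. We determine how much seasonality can be worth. Revenue is a drifting baseline plus one of $P$ seasonal effects, with $P$ fixed and all curves in a squared-exponential RKHS ball. We assume that revenue is strongly concave, peaks within the price interval, and has marginal-revenue gaps between seasons that are known up to a constant factor. For every calendar of such gaps, we give the minimax regret explicitly, up to logarithmic factors.

With known seasonal effects and no drift, the best calendar gives regret $T^{1/(P+1)}$. It has equal gaps of order $T^{-1/(2P+2)}$, and for $P\ge3$ GP-UCB with standard confidence bands incurs at least the square of this rate on it. With $1\le V\le T$, equal gaps of a suitable size give $T^{(3P+3)/(9P+1)}V^{(6P-2)/(9P+1)}$, and no calendar reaches the exponents of $T^{1/3}V^{2/3}$. Unknown seasonal effects add a term $\sqrt T$. Without concavity, no calendar improves on $T^{2/3}V^{1/3}$.

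## Table of Contents

1. Introduction
2. Related work
3. Model
4. Algorithm: seasonal comparisons and occasional experiments
5. Theory I: estimating marginal revenue under drift
6. Theory II: minimax regret and the best calendar
7. Extensions: optimism and curvature
8. Discussion and limitations

## 1 Introduction

A retailer whose best price differs between Monday and Saturday varies its price even when it never experiments. If the weekday effect is understood, comparing the two days reveals something about the underlying revenue curve. The comparison costs nothing and is renewed every week, which matters when competitors and platform rules keep moving the curve.

The source paper [1] models revenue as a smooth function of price that drifts within a variation budget. It remarks that improving the exponent $2/3$ requires more structure. In Section 7(ii) it proposes such a structure, a common curve plus a periodic effect, and treats seasonality as apparent drift that should be removed. We ask how far regret can fall once seasonality is also used as information.

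Two forces compete. Sales at $P$ seasonal prices reveal the baseline at $P$ points, whereas pricing requires its slope at those points. If the prices are close together, slopes computed from them are noisy. If they are far apart, the curve can bend between them unseen. The value of seasonality is therefore not monotone in its strength.

Our main result, Theorem 6.1, resolves this tradeoff for strongly concave revenue and every pattern of seasonal gaps, under the assumptions of Section 3. The table shows some resulting minimax rates, up to logarithms, when the seasonal effects are known. The best spacing depends on $T$ and $V$.

| Calendar | $V=0$ | $1\le V\le T$ |
|---|---|---|
| One season | $T^{1/2}$ | $T^{3/5}V^{2/5}$ |
| Two seasons, best spacing | $T^{1/3}$ | $T^{9/19}V^{10/19}$ |
| Seven seasons, best equal spacing | $T^{1/8}$ | $T^{3/8}V^{5/8}$ |

We also prove limits that hold for all calendars, and show that under drift four seasons arranged in two close pairs can beat every equal spacing. The policy attaining these rates supplements seasonal comparisons with rare experiments across the whole price range. GP-UCB stops visiting prices that it knows to be poor, and we show that this can cost a polynomial factor.

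The improved exponents require seasonal gaps that shrink as the horizon grows or the drift slows. For a fixed calendar, the gain is a multiplicative factor, which our formula also identifies.

## 2 Related work

The first relevant literature concerns nonstationary kernel bandits. For the squared-exponential kernel, Hong, Li and Tewari [2] attain $\tilde O(T^{2/3}V^{1/3})$, and Iwazaki and Takeno [3] prove a matching lower bound. The guarantee of Zhou and Shroff [4] for sliding-window GP-UCB is $\tilde O(T^{3/4}V^{1/4})$. We do not use the sharper guarantee stated for that algorithm in [1]: with window $W$, the drift terms in its proof sketch can sum to order $W^2V$ rather than $WV$.

The exponent $2/3$ also appears with curvature. Besbes, Gur and Zeevi [5] obtain it for strongly convex costs with noisy function values. Keskin and Zeevi [6] and Jiang and Zhao [7] obtain it for parametric pricing under quadratic variation budgets. Their function classes and budgets differ from ours, so their lower bounds do not conflict with our rates.

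A second literature studies information that arrives without experimentation. Covariates can make greedy policies effective in parametric models [8, 9]. The closest antecedent is Bu, Simchi-Levi and Xu [10], who find phase transitions and an inverse-square law in the dispersion of historical prices under linear demand. Our term $h^{-2}$, for seasonal spacing $h$, is an analogue of that law. In their model more dispersion never hurts. Here nonparametric curvature creates an opposing term, and the whole configuration of prices matters. Lattimore and Szepesvári [11] showed that optimism can neglect informative but suboptimal actions in finite-armed linear bandits. Section 7 obtains a polynomial minimax gap from that mechanism.

Several tools are borrowed. Our lower bound extends the uninformative-price construction of Broder and Rusmevichientong [12] and repeats it over blocks as in [5]. The upper bound uses Newton interpolation in Leja order [13], Legendre-kernel derivative estimates [14], switching experts [15], and a reduction to online regression in the spirit of Foster and Rakhlin [16]. The rate $T^{1/3}V^{2/3}$ for forecasting a sequence of bounded variation is due to Baby and Wang [17].

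## 3 Model

Fix $P\ge1$ and an interval $I=[p_\ell,p_h]$. The horizon $T=NP\ge2$ consists of $N$ cycles, each visiting seasons $1,\dots,P$ once in a known order. In period $t$, whose season is $\phi(t)$, the seller posts $p_t\in I$ and observes
$$y_t=f_t(p_t)+\varepsilon_t,\qquad f_t=g_t+s_{\phi(t)},$$
with independent noise $\varepsilon_t\sim N(0,\sigma^2)$, $\sigma>0$. This is the seasonal decomposition of [1] with a drifting baseline.

Let $\mathcal H$ be the RKHS on $I$ of the kernel $\exp(-(p-p')^2/2\ell^2)$. A *calendar* is a vector $\theta\in[0,1]^P$. A *market* is a tuple $F=(g,s_1,\dots,s_P)$, with revenue curves $F_j=g+s_j$, that satisfies:

- **(H1)** $\|g\|_{\mathcal H}\le B$ and $\|s_j\|_{\mathcal H}\le B$.
- **(H2)** $F_j''\le-m<0$ on $I$, and $F_j'(p_\ell)\ge0\ge F_j'(p_h)$.
- **(H3)** If $\theta_i\ge\theta_j$, then $K^{-1}(\theta_i-\theta_j)\le s_i'-s_j'\le K(\theta_i-\theta_j)$ on $I$.

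Condition (H1) is the smoothness assumption of [1], and the other two are ours. The calendar records how much the seasons shift marginal revenue.

An *environment* consists of seasonal effects $s$ and baselines $g_1,\dots,g_T$, fixed in advance, such that every $(g_t,s)$ is a market and
$$\sum_{t=2}^T\|g_t-g_{t-1}\|_\infty\le V,\qquad v:=V/T\in[0,1].$$
Regret is $\mathbb E\sum_t\mathrm{reg}_t$, where $\mathrm{reg}_t=\max_pf_t(p)-f_t(p_t)$.

For lower bounds the class must leave room for perturbations.

- **(H4)** For some $0<\rho\le K-1$, a reference market $F^0=(g^0,s^0)$ satisfies (H1)–(H3) with $(B-\rho,m+\rho,K-\rho)$ in place of $(B,m,K)$. Its endpoint slopes have absolute value at least $\rho$.

Given $m>0$ and $K>1$, this holds for all calendars with a common $\rho$ once $B$ is large enough. Indeed, $\mathcal H$ contains every polynomial multiple of $w(p)=e^{-p^2/2\ell^2}$, so it is dense in $C^2(I)$. Take $s_j^0=\theta_ju$ with $u$ close to $p\mapsto p$, and take $g^0$ close to a large multiple of $p(p_\ell+p_h-p)$.

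The seller may randomize, and knows $T,V,\theta$ and the model constants. Let $R^{\rm kn}$ be the minimax regret when $s=s^0$ is known, and $R^{\rm un}$ the minimax regret when $s$ is unknown.

Constants $c,C$, and those implicit in $\asymp$, depend only on $P,I,\ell,B,m,K,\rho,\sigma$. **They never depend on $T$, $V$ or $\theta$.** The notation $\tilde O$ also hides powers of $\log T$.

**The geometry of a calendar.** Relabel the seasons in *Leja order*: $\theta_1$ is arbitrary, and $\theta_{k+1}$ maximizes $\prod_{l\le k}|\theta_j-\theta_l|$ among the remaining seasons $j$. Define
$$A_k=\prod_{l\le k}|\theta_{k+1}-\theta_l|\quad(k<P),\qquad A_P=0,\qquad S_k=\max_{i\le k}\prod_{l\le k,\ l\ne i}|\theta_i-\theta_l|.$$
These numbers lie in $[0,1]$, and $S_1=1$. Consider a monic polynomial of degree $k$ that vanishes at the first $k$ optimal prices. Then $A_k$ measures how visible it is at the remaining optimal prices, and $S_k$ measures how much it changes marginal revenue.

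The regret will be governed by $\Psi=\sum_{k=1}^P(\Psi_k^0+\Psi_k^1)$, where
$$\Psi_k^0=\min\Big\{S_k\sqrt T,\ \frac{S_k^2}{A_k^2}\Big\},\qquad
\Psi_k^1=T\min\Big\{S_k^{6/5}v^{2/5},\ S_k^2\Big(\frac v{A_k^2}\Big)^{2/3}\Big\}.$$
If $A_k=0$, the second entry of each minimum is $+\infty$. Note that
$$\Psi_1^0\ge1,\qquad \Psi_1^1\ge Tv^{2/3}\ge V. \tag{1}$$

## 4 Algorithm: seasonal comparisons and occasional experiments

The policy writes marginal revenue in terms of divided differences and tracks each from its better source of data.

**What an experiment measures.** Write $\|\psi\|_{C^P}=\max_{r\le P}\|\psi^{(r)}\|_\infty$, and let $Z$ be uniform on $I$.

**Lemma 4.1 (Smoothness).** *Derivatives of each fixed order are uniformly bounded on balls of $\mathcal H$. There are a number $1\le\Lambda\le C(\log T)^{2P+2}$ and a polynomial $Q(p,z)$ such that:*

1. *$\|Q(\cdot,z)\|_{C^P}\le\Lambda$ for every $z\in I$.*
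2. *If $\|\psi\|_{\mathcal H}\le2B$, then $\Pi\psi:=\mathbb E[\psi(Z)Q(\cdot,Z)]$ satisfies $\|\psi-\Pi\psi\|_{C^P}\le1/T$. Hence $\|\psi\|_{C^P}\le\Lambda\|\psi\|_\infty+1/T$.*
3. *The ball of radius $B$ contains a $1/T$-net $\mathcal N$ in the $C^P$ norm with $\log|\mathcal N|\le\Lambda$.*

*Proof.* Differentiating the reproducing identity gives
$$\|\psi^{(r)}\|_\infty\le\|\psi\|_{\mathcal H}\,\ell^{-r}\sqrt{(2r-1)!!}\le\|\psi\|_{\mathcal H}(\sqrt2/\ell)^r\sqrt{r!}.$$
So the Taylor polynomial $q$ of degree $d\ge P$ at $p_\ell$ satisfies $\|\psi-q\|_{C^P}\le C^d/\sqrt{d!}$.

Let $Q(p,z)=\sum_{r\le d}L_r(p)L_r(z)$, where $L_r$ are the Legendre polynomials orthonormal for the law of $Z$. We have $|L_r|\le\sqrt{2r+1}$. By Markov's inequality, differentiating a polynomial of degree at most $d$ multiplies its sup norm by at most $2d^2/|I|$. This gives part 1 with $\Lambda=Cd^{2P+2}$.

Since $\Pi q=q$, we have $\|\psi-\Pi\psi\|_{C^P}\le(1+\Lambda)C^d/\sqrt{d!}$. This is at most $1/(4T)$ when $d=\lceil C'\log T\rceil$ with $C'$ large, proving part 2.

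The $d+1$ Taylor coefficients are bounded by $C$. Divide their range into cells of side $T^{-1}C^{-d}$, with $C$ large, and choose one member of the ball from each occupied cell. The result is a $1/T$-net of log-size $O(d^2)$. ∎

Fix a constant $M$ bounding $|F_j'|$ and $|F_j''|$ over all markets. Let $x^*(F)\in I^P$ be the vector of optimal prices. By (H2), $F_j'(x_j^*(F))=0$.

**From slope forecasts to prices.** The quality of a forecast depends on the prices used to check it, and those prices depend on the forecast. A fixed-point argument resolves this circularity.

**Lemma 4.2 (Price selection).** *For every continuous $D:I^P\to\mathbb R^P$ there is a market $\hat F$ such that $x=x^*(\hat F)$ satisfies, for every market $F$,*
$$\sum_jF_j'(x_j)^2\le\sum_j\big(D_j(x)-F_j'(x_j)\big)^2+2/T.$$

*Proof.* The set of markets is convex. It is compact in the $C^2$ topology, because it is bounded in $C^3$ and RKHS balls are closed under pointwise limits. The map $x^*$ is continuous by strong concavity. Thus
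$$\Phi(\hat F,F)=\sum_jD_j(x^*(\hat F))\,F_j'(x_j^*(\hat F))$$
is continuous, affine in $F$, and zero when $F=\hat F$. Ky Fan's inequality [18] states that, for such a function on a nonempty compact convex set, some $\hat F$ has $\max_F\Phi(\hat F,F)\le0$.

To make the choice measurable, take the first member of a fixed dense sequence of markets with $\max_F\Phi\le1/T$. Expanding the square on the right of the claimed inequality completes the proof. ∎

**Decomposing the slope.** For $x\in I^P$, let $\omega_k(p)=\prod_{l\le k}(p-x_l)$. Define the divided differences
$$\lambda_{kj}(x;g)=g[x_1,\dots,x_{k+1}]\quad(k<P),\qquad \lambda_{Pj}(x;g)=g[x_1,\dots,x_P,x_j].$$
They are linear in $g$, continuous in $x$ even at repeated nodes, and bounded in absolute value by $\|g\|_{C^P}$. Differentiating Newton's interpolation formula with remainder at $x_j$ gives
$$g'(x_j)=\sum_{k=1}^P\omega_k'(x_j)\,\lambda_{kj}(x;g). \tag{2}$$

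**The policy.** If $s$ is known, let $\Psi^\star=\Psi$ and $\mathcal C=\{s\}$. Otherwise let $\Psi^\star=\Psi+\sqrt T$ and $\mathcal C=\mathcal N^P$. When $\Psi^\star\ge T/2$, every policy has regret $O(\Psi^\star)$, so assume the opposite and set
$$\gamma=\Psi^\star/T,\qquad a_k=\max\{A_k^2,\gamma\},\qquad J_k=1+\lfloor(TV^2a_k)^{1/3}\rfloor.$$

A *forecaster with scale $\tau$* averages the predictions of finitely many experts. An expert's weight is proportional to $\exp(-\mathrm{SSE}/4\tau^2)$, where SSE is its total squared error on the signals received so far. Each cycle $n$ has four steps.

1. **Forecast coefficients.** Keep one forecaster for each $\bar s\in\mathcal C$ and each $k,j$. Its experts are the sequences $(\bar g_1,\dots,\bar g_N)$ in $\mathcal N$ with at most $J_k$ constant pieces. Such an expert predicts $\lambda_{kj}(x;\bar g_n)$. Call the average $\hat\lambda^{\bar s}_{kj}(x)$.

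2. **Forecast slopes.** Let $D_j^{\bar s}(x)$ be $\bar s_j'(x_j)+\sum_k\omega_k'(x_j)\hat\lambda_{kj}^{\bar s}(x)$, clipped to $[-M,M]$. A further forecaster, with experts $\bar s\in\mathcal C$, averages these into $D_j(x)$.

3. **Post prices.** Choose $x$ by Lemma 4.2. With probability $1-\gamma$, post $x_j$ in each season $j$ (an *ordinary* cycle). Otherwise post independent uniform prices $Z_j$ (an *experimental* cycle). Write $Y_j$ for the feedback in season $j$.

4. **Update.** Score predictions at this cycle's $x$ against the following signals.

| Forecaster | Updated in | Signal | Scale |
|---|---|---|---|
| Coefficient, $A_k^2\ge\gamma$ | ordinary cycles | $\sum_{i\le k+1}(Y_i-\bar s_i(x_i))/\omega_{k+1}'(x_i)$ | $C/A_k$ |
| Coefficient, $A_k^2<\gamma$ | experimental cycles | $(Y_1-\bar s_1(Z_1))\,\lambda_{kj}(x;Q(\cdot,Z_1))$ | $C\Lambda$ |
| Slope | experimental cycles | $Y_j\,\partial_pQ(x_j,Z_j)$ | $C\Lambda$ |

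Here $C$ is a sufficiently large constant. The denominators are nonzero by Lemma 5.1 below.

## 5 Theory I: estimating marginal revenue under drift

**Intuition: each order has its own information rate.** Ordinary sales supply information about the $k$th divided difference at rate $A_k^2$. Experiments supply it at rate $\gamma$, up to logarithms. By (2), an error in that coefficient reaches marginal revenue multiplied by about $S_k$.

**Lemma 5.1 (Geometry of optimal prices).** *If $x=x^*(F)$ for a market $F$, then $|x_i-x_j|\asymp|\theta_i-\theta_j|$. Moreover:*

1. *$\max_j|\omega_k(x_j)|\le CA_k$.*
2. *$cS_k\le\max_{i\le k}|\omega_k'(x_i)|\le\max_{j\le P}|\omega_k'(x_j)|\le CS_k$.*
3. *$|\omega_{k+1}'(x_i)|\ge cA_k$ for $k<P$ and $i\le k+1$.*

*Proof.* We have $F_i'(x_j)=s_i'(x_j)-s_j'(x_j)$, and its absolute value lies between $m|x_i-x_j|$ and $M|x_i-x_j|$. Now (H3) gives the comparison of distances. It remains to bound products of distances between the $\theta_j$. Part 1 and the lower bound in part 2 follow from the definitions.

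For the upper bound in part 2, fix $j$. Let $\theta_i$ be the nearest of $\theta_1,\dots,\theta_k$ to $\theta_j$, at distance $\delta$. By the product rule, it suffices to show that $\prod_{l\le k,\,l\ne i}|\theta_j-\theta_l|\le CS_k$. This is immediate if $\delta=0$.

If $\delta>0$, we claim that $|\theta_i-\theta_l|\ge3^{-k}\delta$ for every other $l\le k$. We may suppose $|\theta_i-\theta_l|<\delta$. Write $a<b$ for the indices $i,l$ in order. Then $|\theta_b-\theta_j|\le2\delta$, so $|\theta_b-\theta_r|\le3|\theta_j-\theta_r|$ for $r<b$. The Leja choice of $\theta_b$ gives
$$1\le\prod_{r<b}\frac{|\theta_b-\theta_r|}{|\theta_j-\theta_r|}\le3^k\,\frac{|\theta_b-\theta_a|}{\delta},$$
which proves the claim. Hence $|\theta_j-\theta_l|\le(1+3^k)|\theta_i-\theta_l|$. Multiplying over $l$ proves part 2.

For part 3, assume $A_k>0$. The $A_l$ are nonincreasing, so $\theta_1,\dots,\theta_{k+1}$ are distinct. Interpolate the indicator of $\theta_i$ at these points, with Newton coefficients $c_0,\dots,c_k$, and put $A_0=1$. Evaluating at $\theta_{l+1}$ gives $|c_l|A_l\le1+\sum_{r<l}|c_r|A_r$. Thus $|c_k|A_k\le2^k$. Finally, $|c_k|^{-1}=\prod_{l\le k+1,\,l\ne i}|\theta_i-\theta_l|$. ∎

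The next lemma is a standard exponential-weights bound, adapted to intermittent feedback.

**Lemma 5.2 (Forecasting).** *Suppose that expert predictions $\hat z_n^e$ ($e\in E$), signal means $\mu_n$ and targets $\nu_n$ are determined before cycle $n$, with $|\hat z_n^e-\mu_n|\le\tau$. A signal $z_n$ arrives with probability $\pi$, independently of the past. Given the past and its arrival, $z_n-\mu_n$ is centered and $\tau$-sub-Gaussian. Then the forecasts $\hat z_n$ satisfy, for every fixed $e$,*
$$\mathbb E\sum_n(\hat z_n-\nu_n)^2\le C\,\mathbb E\sum_n\big[(\hat z_n^e-\nu_n)^2+(\mu_n-\nu_n)^2\big]+\frac{C\tau^2\log|E|}{\pi}.$$

*Proof.* Put $\eta=1/(4\tau^2)$, $d_n^e=\hat z_n^e-\mu_n$, and
$$X_n^e=(\hat z_n^e-z_n)^2-(\mu_n-z_n)^2=(d_n^e)^2-2d_n^e(z_n-\mu_n).$$
Given the past and an arrival,
$$\mathbb E\exp(-\eta X_n^e)\le\exp(-\eta(d_n^e)^2/2)\le1-\eta(d_n^e)^2/4.$$
Let $W_n=\sum_e\exp(-\eta\sum_{i\le n}\chi_iX_i^e)$, where $\chi_i$ indicates an arrival. Its summands are proportional to the forecaster's weights. Jensen's inequality, applied to the logarithm and to the square, gives
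$$\mathbb E\log W_N\le\log|E|-\frac{\pi\eta}4\,\mathbb E\sum_n(\hat z_n-\mu_n)^2.$$
Keeping a single summand gives $\mathbb E\log W_N\ge-\pi\eta\,\mathbb E\sum_n(d_n^e)^2$. Combine these bounds and use $(a+b)^2\le2a^2+2b^2$ to pass from $\mu_n$ to $\nu_n$. ∎

Let $g_{(n)}$ be the baseline in the first period of cycle $n$. Let $G_{nj}=g_{(n)}'(x_j)+s_j'(x_j)$ be the true slope at the price selected for that cycle, and let $D_{nj}$ be its forecast.

**Proposition 5.3 (Cumulative slope error).** *In every environment,*
$$\mathbb E\sum_{n,j}(D_{nj}-G_{nj})^2\le\tilde O\Big(\sum_kS_k^2\Big[\frac1{a_k}+T\Big(\frac v{a_k}\Big)^{2/3}\Big]+V+1+\frac{\log|\mathcal C|}\gamma\Big).$$

*Proof.* Fix $\bar s\in\mathcal C$ with $\|\bar s_j-s_j\|_{C^P}\le1/T$ for all $j$. Let $\Delta_n$ be the maximum of $\|g_t-g_{(n)}\|_\infty$ within cycle $n$. Since $\Delta_n\le2B$ and $\sum_n\Delta_n\le V$,
$$\sum_n(\Delta_n+1/T)^2\le C(V+1). \tag{3}$$

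*Signals.* Consider the coefficient forecaster $(\bar s,k,j)$, with target $\nu_n=\lambda_{kj}(x;g_{(n)})$.

If $A_k^2\ge\gamma$, then $\nu_n=\sum_{i\le k+1}g_{(n)}(x_i)/\omega'_{k+1}(x_i)$. By Lemma 5.1(3), the signal has mean and sub-Gaussian parameter of size at most $C/A_k$, and bias at most $C(\Delta_n+1/T)/A_k$. It arrives with probability at least $1/2$.

If $A_k^2<\gamma$, the signal has mean $\lambda_{kj}(x;\Pi(g_t+s_1-\bar s_1))$, where $t$ is the cycle's season-1 period. By Lemma 4.1, its mean and sub-Gaussian parameter have size at most $C\Lambda$, and its bias is at most $C\Lambda(\Delta_n+1/T)$. It arrives with probability $\gamma$.

In both cases Lemma 5.2 applies with $\tau^2/\pi=\tilde O(1/a_k)$. By (3), the total squared bias is $\tilde O((V+1)/a_k)$.

*A good expert.* Start a new piece whenever $g_{(n)}$ is more than $V/J_k$ from the first baseline of the current piece in sup norm. There are at most $J_k$ pieces. On each, use a net point nearest to its first baseline. By Lemma 4.1, this expert's error in each cycle is at most $\Lambda V/J_k+2/T$.

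There are at most $(N|\mathcal N|)^{J_k}$ experts. Therefore
$$\mathbb E\sum_n(\hat\lambda^{\bar s}_{kj}-\nu_n)^2\le\tilde O\Big(\frac{TV^2}{J_k^2}+\frac{J_k+V+1}{a_k}\Big).$$
If $v\le a_k$, the choice of $J_k$ makes this $\tilde O(1/a_k+T(v/a_k)^{2/3})$. If $v>a_k$, the same bound holds because forecasts and targets are bounded.

*Slopes.* By (2) and Lemma 5.1(2), the expected total squared error of $D_j^{\bar s}$ is at most $C$ plus $C$ times the sum over $k$ of these bounds weighted by $S_k^2$. Clipping can only reduce it. Apply Lemma 5.2 to the slope forecaster with this expert, targets $G_{nj}$, $\tau=C\Lambda$ and $\pi=\gamma$. Its signal has bias at most $\Lambda\Delta_n+1/T$, so (3) finishes the proof. ∎

## 6 Theory II: minimax regret and the best calendar

**Intuition: hide the drift where the seller already sells.** A change in the baseline that is small at every seasonal optimum is hard to detect in ordinary trading. It can still move those optima through its slope. The seller must pay to look elsewhere or accept mispricing.

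**Theorem 6.1 (Minimax regret for every calendar).** *Fix $P\ge1$ and assume (H1)–(H4). For every $\theta\in[0,1]^P$, every $T=NP\ge2$ and every $0\le V\le T$,*
$$c\Psi\le R^{\rm kn}\le\tilde O(\Psi),\qquad c(\Psi+\sqrt T)\le R^{\rm un}\le\tilde O(\Psi+\sqrt T).$$

**Proof of the upper bounds.** Experimental cycles cost $O(\gamma T)$ in expectation. By strong concavity, season $j$ of an ordinary cycle costs at most $G_{nj}^2/(2m)+2\Delta_n$. Lemma 4.2 therefore bounds regret by
$$C\Big(\gamma T+V+1+\mathbb E\sum_{n,j}(D_{nj}-G_{nj})^2\Big).$$
We compare the terms of Proposition 5.3 with $\gamma T=\Psi^\star$.

- Since $\Psi_k^0\le\gamma T$, either $S_k^2/A_k^2\le\gamma T$ or $S_k^2\le\gamma^2T$. In both cases $S_k^2/a_k\le\gamma T$.
- Since $\Psi_k^1\le\gamma T$, either $S_k^2(v/A_k^2)^{2/3}\le\gamma$ or $S_k^2v^{2/3}\le\gamma^{5/3}$. In both cases $S_k^2(v/a_k)^{2/3}\le\gamma$.
- By (1), $V+1\le\Psi$.
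- The term $\log|\mathcal C|/\gamma$ is zero for known effects and $\tilde O(\sqrt T)$ otherwise.

Regret is thus $\tilde O(\Psi^\star)$. ∎

**Proof of the lower bounds.** Throughout, $x=x^*(F^0)$.

*Step 1: two stationary markets.* Suppose that $F_j^0+\epsilon\psi_j$ are also the revenue curves of a market, with $\|\psi_j\|_{\mathcal H}\le C$. Suppose further that $|\psi_i'(x_i)|\ge cS$ for some $i$. Run any policy for $H$ periods, consisting of whole cycles. Let $R_0,R_\epsilon$ be its expected regrets and $\mathbb P_0,\mathbb P_\epsilon$ the laws of its history in the two markets. By the chain rule,
$$\mathrm{KL}:=\mathrm{KL}(\mathbb P_0\|\mathbb P_\epsilon)=\frac{\epsilon^2}{2\sigma^2}\,\mathbb E_0\sum_t\psi_{\phi(t)}(p_t)^2. \tag{4}$$

The two optimal prices for season $i$ are a distance $d\ge c\epsilon S/M$ apart. In a period of that season, the event $E=\{|p_t-x_i|\ge d/2\}$ costs at least $md^2/8$ in the first market. Its complement costs at least that much in the second. The Bretagnolle–Huber inequality, $\mathbb P_0(E)+\mathbb P_\epsilon(E^c)\ge\frac12\exp(-\mathrm{KL})$ [19, Theorem 14.2], gives
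$$R_0+R_\epsilon\ge cH\epsilon^2S^2\exp(-\mathrm{KL}). \tag{5}$$

Now suppose also that $|\psi_j(x_j)|\le CA$ for all $j$, and that $\epsilon^2HA^2\le C$. Then $\psi_j(p)^2\le C(A^2+(p-x_j)^2)$. Strong concavity and (4) give $\mathrm{KL}\le C(1+\epsilon^2R_0)$. Distinguishing whether $R_0\ge\epsilon^{-2}$, we obtain
$$R_0+R_\epsilon\ge c\min\{\epsilon^{-2},\ H\epsilon^2S^2\}. \tag{6}$$

*Step 2: the perturbation.* Let $U$ be the largest of the $2P$ terms of $\Psi$, and let $k$ be its index. By (1), $U\ge\max\{1,Tv^{2/3}\}\ge V$. Perturb the baseline in the direction $\psi=w\,\omega_k$, so that all $\psi_j$ equal $\psi$. Its RKHS norm is bounded, because $\omega_k$ has bounded degree and coefficients. Since $\omega_k(x_i)=0$ for $i\le k$, Lemma 5.1 gives the value and slope conditions of Step 1 with $A=A_k$ and $S=S_k$. Set
$$\xi=\sqrt{\frac U{TS_k^2}},\qquad b=\max\Big\{1,\Big\lceil\frac V{P\xi}\Big\rceil\Big\},\qquad H=P\lfloor N/b\rfloor.$$
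Since $\xi\ge\sqrt{U/T}\ge v^{1/3}$, we have $b\le N$, and hence $T/2\le bH\le T$. We claim that
$$\xi\le1,\qquad \xi^2HA_k^2\le P,\qquad b\,\xi^{-2}\ge U/P. \tag{7}$$
If $U=\Psi_k^0$, the two entries of its minimum give $\xi^{-2}\ge U\ge1$ and $\xi^2TA_k^2\le1$. These imply (7). If $U=\Psi_k^1$, they give $\xi^3U\le V$ and $\xi^3TA_k^2\le V$. Together with $U\ge V$ and $b\ge V/(P\xi)$, these again imply (7).

*Step 3: repetition.* Take $\epsilon=\epsilon_0\xi$. By (H4), a small constant $\epsilon_0\le1$ ensures that $(g^0+\epsilon\psi,s^0)$ is a market and that $\epsilon_0\|\psi\|_\infty\le1$. On each of $b$ consecutive blocks of length $H$, choose the baseline $g^0$ or $g^0+\epsilon\psi$ by an independent fair coin. Keep the last baseline in any remaining periods. Total variation is at most $(b-1)\xi\le V$.

Conditionally on earlier blocks, (6) applies to the current one. By (7), the regret averaged over the coins is at least
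$$c\,b\min\{\xi^{-2},H\xi^2S_k^2\}\ge c'U\ge\frac{c'\Psi}{2P}.$$
Some fixed outcome of the coins attains this bound. Thus $R^{\rm un}\ge R^{\rm kn}\ge c\Psi$.

*Step 4: unknown effects.* Keep the baseline $g^0$ and perturb $s_j^0$ in the direction $\psi_j(p)=(p-x_j)w(p)$, with $\epsilon=\epsilon_0T^{-1/4}$. We have
$$|\psi_i'-\psi_j'|=|x_i-x_j|\,|w'|\le C|\theta_i-\theta_j|,$$
so (H4) ensures that the result is a market for small $\epsilon_0$. Now (6), with $A=0$, $S=1$ and $H=T$, gives $R^{\rm un}\ge c\sqrt T$. ∎

**Equally spaced seasons.** For $P=1$ the formula reads $\Psi=\sqrt T+Tv^{2/5}$. This is the benchmark without seasonality.

**Corollary 6.2 (Equal spacing).** *Under (H1)–(H4), let $P\ge2$ and let the calendar take the values $0,h,\dots,(P-1)h$, with $0<h\le1/P$. Then*
$$\Psi\asymp\min\{\sqrt T,h^{-2}\}+h^{P-1}\sqrt T+T\min\{v^{2/5},(v/h^2)^{2/3}\}+Th^{6(P-1)/5}v^{2/5}.$$
*Up to logarithmic factors, the minimum of $R^{\rm kn}$ over $h$ is*

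- *$T^{1/(P+1)}$ when $V=0$, attained at $h\asymp T^{-1/(2P+2)}$;*
- *$T\,v^{(6P-2)/(9P+1)}$ when $1\le V\le T$, attained at $h\asymp v^{2/(9P+1)}$.*

*Proof.* Here $S_k\asymp h^{k-1}$, and $A_k\asymp h^k$ for $k<P$. The terms with $1<k<P$ are at most a constant times those with $k=1$. This gives the formula.

If $V\ge1$, then for any calendar $\Psi_k^0\le\max\{1,\Psi_k^1\}$. Indeed, if $U=\Psi_k^0\ge1$, the two entries defining $\Psi_k^1$, multiplied by $T$, are at least $U^{6/5}$ and $U^{4/3}$. So only the drift terms matter when $V\ge1$.

In either regime two terms remain, one nonincreasing and one increasing in $h$. They have the same order at the stated value. ∎

**Limits for arbitrary calendars.** Unequal spacing does not improve the best stationary exponent, but it can help under drift.

**Corollary 6.3 (How far seasonality can go).** *Assume (H1)–(H4).*

1. *Every calendar has $R^{\rm kn}\ge cT^{1/(P+1)}$.*
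2. *Every calendar has $R^{\rm kn}\ge cTv^{\bar\alpha_P}$, where*
$$\bar\alpha_P=\frac{2P(P+3)}{3P(P+3)+8}<\frac23.$$
3. *For $P=4$ and $1\le V\le T$, a calendar made of two pairs has $R^{\rm kn}=\tilde O(Tv^{50/83})$. This exponent exceeds $22/37$, the exponent of the best equal spacing.*

*Proof.* For part 1, let $k_0$ be the first index with $S_{k_0}\sqrt T\le\Psi$. It exists because $A_P=0$. For $k<k_0$ we must have $S_k^2/A_k^2\le\Psi$, so $S_{k+1}\ge A_k\ge S_k\Psi^{-1/2}$. Since $\Psi\ge1$, it follows that $\Psi\ge\sqrt T\,\Psi^{-(P-1)/2}$. Rearranging gives $\Psi\ge T^{1/(P+1)}$.

For part 2, assume $v>0$. Put $r=\Psi/T$ and $q=v^{1/2}r^{-3/4}$, so that $q\le1$ by (1). Let $k_0$ be the first index with $S_{k_0}^{6/5}v^{2/5}\le r$. For $k<k_0$, the other entry of $\Psi_k^1$ gives $A_k\ge qS_k^{3/2}$. Counting each pairwise distance twice gives
$$S_k^k\ge\prod_{i\le k}\ \prod_{l\le k,\,l\ne i}|\theta_i-\theta_l|=(A_1\cdots A_{k-1})^2.$$
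The numbers $\beta_k=(k+1)(k+2)/6-1$ satisfy $k\beta_k=\sum_{l=1}^{k-1}(2+3\beta_l)$. By induction, $S_k\ge q^{\beta_k}$ for $k\le k_0$. Thus $r\ge v^{2/5}q^{6\beta_P/5}$, which rearranges to
$$r\ge v^{(6\beta_P+4)/(9\beta_P+10)}=v^{\bar\alpha_P}.$$

For part 3, let $q=v^{4/83}$, $a=q/2$ and $h=q^{3/2}/4$. The calendar $(0,a+h,h,a)$ is in Leja order, and
$$(S_1,\dots,S_4)\asymp(1,q,q^2,q^{7/2}),\qquad(A_1,A_2,A_3)\asymp(q,q^{5/2},q^{7/2}).$$
For $k\le3$, the second entry gives $\Psi_k^1/T\le Cv^{2/3}q^{-4/3}=Cv^{50/83}$. Also $\Psi_4^1/T\asymp q^{21/5}v^{2/5}=v^{50/83}$. The terms $\Psi_k^0$ are dominated, as in Corollary 6.2. ∎

For $P=2$, part 2 matches Corollary 6.2, with exponent $10/19$.

## 7 Extensions: optimism and curvature

**(i) GP-UCB misses part of the gain.** The perturbation $w\,\omega_P$ is small near a tight group of seasonal optima and large far from them. A policy that almost never posts distant prices cannot exploit this.

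**Proposition 7.1.** *Assume (H1)–(H4), $P\ge2$, equal spacing $h$, $V=0$ and known effects. If a policy satisfies $\mathbb E\sum_t\mathrm{reg}_t^2\le L$ in the reference market, where $L\ge1$, then its worst-case regret is at least*
$$c\min\{\sqrt T,\ Th^{2P-2}/L\}.$$

*Proof.* Let $U$ be this minimum and $S=h^{P-1}$. Perturb the baseline in the direction $\psi=w\,\omega_P$, with $x=x^*(F^0)$. Writing $d_t=|p_t-x_{\phi(t)}|$, we have $|\psi(p_t)|\le Cd_t(h+d_t)^{P-1}$. In the reference market $d_t^2\le C\,\mathrm{reg}_t$. Since $P\ge2$ and $d_t$ is bounded,
$$\psi(p_t)^2\le C(S^2\,\mathrm{reg}_t+\mathrm{reg}_t^2).$$
Take $\epsilon^2=\epsilon_0^2U/(TS^2)\le\epsilon_0^2/L$, with $\epsilon_0$ small enough for (H4) to apply. If $R_0>U$, we are done. Otherwise (4) gives $\mathrm{KL}\le C(U^2/T+1)\le C$, and (5) gives $R_0+R_\epsilon\ge cU$. ∎

Consider GP-UCB that subtracts the known seasonal effect from each observation, fits the baseline with a ridge parameter of constant order, and maximizes $\mu_{t-1}+s_{\phi(t)}+\kappa_t\sigma_{t-1}$. Suppose that $\kappa_t$ is at most polylogarithmic in $T$, and that the bands $|g-\mu_{t-1}|\le\kappa_t\sigma_{t-1}$ hold simultaneously with probability at least $1-1/T$. The standard calibration has these properties [20, Theorem 2].

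On that event, $\mathrm{reg}_t\le2\kappa_t\sigma_{t-1}(p_t)$. For this kernel, $\sum_t\sigma_{t-1}(p_t)^2=O(\log^2T)$ [21, Lemmas 5.3–5.4 and Theorem 5]. So $L$ is polylogarithmic. At $h\asymp T^{-1/(2P+2)}$, GP-UCB therefore has worst-case regret at least $T^{\min\{1/2,\,2/(P+1)\}}$, up to logarithms. For $P\ge3$ this is the square of the minimax rate.

**(ii) Curvature cannot be dropped.** Without (H2), a single flat season restores the rate of [1].

**Proposition 7.2.** *If environments need not satisfy (H2), then $R^{\rm kn}\ge cT^{2/3}V^{1/3}$ for every calendar and every $0<V\le T$.*

*Proof.* Use $b=\lceil Nv^{2/3}\rceil$ blocks of $H=P\lfloor N/b\rfloor$ periods. In each, choose the baseline $-s_1^0\pm\epsilon w$ with an independent fair sign, where $\epsilon=\epsilon_0v^{1/3}$. Keep the last baseline in any remaining periods. For small $\epsilon_0$, (H1) holds and the variation is at most $2\epsilon(b-1)\le V$.

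Within a block, the divergence between the signs is at most $C\epsilon^2H\le C$. In season 1, the regrets of any price under the two signs sum to $\epsilon(\max_Iw-\min_Iw)$. Apply the Bretagnolle–Huber inequality to the event that the regret under the plus sign is the larger one. Each such period then costs at least $c\epsilon$ on average, and the blocks contain at least $N/2$ of them. ∎

## 8 Discussion and limitations

**Fixed calendars.** If a calendar has $k$ distinct values, then $A_k=0$ and $S_k>0$. Theorem 6.1 gives
$$R^{\rm kn}\ge c\big(S_k\sqrt T+S_k^{6/5}T^{3/5}V^{2/5}\big).$$
A fixed calendar therefore cannot improve the one-season exponents. It reduces their coefficients through $S_k$, a product of $k-1$ seasonal gaps.

**Information and computation.** The policy needs the variation budget and the calendar, and the seasonal effects must stay fixed. Rates below $\sqrt T$ also require those effects to be known. The policy uses large expert classes and a fixed-point selection, and we make no claim of computational efficiency. Constants and logarithmic powers depend on $P$, so the results do not cover a growing number of seasons.

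**Conclusion: takeaways and open problems.** For smooth, strongly concave revenue, seasonal price variation can replace much of the experimentation needed to track drift, and Theorem 6.1 measures how much. Two questions remain. For $P\ge3$, our corollaries bound the best drift exponent over all calendars without identifying it. We also do not know whether the same rates can be attained without knowing $V$.
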